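\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\E}{\mathbf{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\der}{\,\mathrm{d}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pimix}{\overline{\Pi}}

\title{The Price of Not Knowing the Order\\ of R\'enyi Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distribution that minimizes the worst-case R\'enyi divergence from a family of distributions depends on the order of the divergence. At order $1$ it achieves the minimax redundancy and at order $\infty$ the minimax regret. We ask how much is lost if one distribution has to serve for a whole interval of orders.

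For every family on $n$ letters, one distribution is minimax at all orders to within $\ln(1+\ln n)$. This is sharp up to $o(1)$, and a Kraft inequality characterizes the losses that may depend on the order. Above order $1$ the worst-case loss is only about half as large, and we determine it up to $o(1)$ on every interval. From redundancy to regret it is $\frac12\ln\frac{\ln n\,\ln\ln n}{2\pi}+o(1)$. For mixtures of orders we determine the loss up to constant factors. It grows like $(\ln n)^{1/3}$, like $(\ln n\ln\ln n)^{1/3}$ or like $\ln n$, depending on whether the interval contains the order $1$ or $0$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} universal code for a family $\{P_\theta\mid\theta\in\Theta\}$ is a single distribution $Q$, which is judged by the excess code length $\ln(p_\theta(X)/q(X))$. The mean of this random variable is the redundancy and its maximum is the regret. Its normalized cumulant generating function at $\alpha-1$ is the R\'enyi divergence $D_\alpha(P_\theta\|Q)$, so the order $\alpha$ expresses an attitude to risk. At each order the minimax value is a channel capacity \cite{Csiszar,vEH,NakCenter}, and a $Q$ that achieves it is called a center of the family.

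Van Erven and Harremo\"es prove this for all orders in one theorem \cite[Theorem~34]{vEH}. They then compute a three-letter example with center $(q,q,1-2q)$, where $q=1/(2+2^{1/\alpha})$ \cite[Example~4]{vEH}. The theorem is the same at every order, but the center is not. This suggests a question that we have not found in the literature: \emph{how close can one distribution come to being a center of all orders at once?}

Earlier work concerns fixed or neighbouring orders, or particular families. Nakibo\u{g}lu \cite{NakCenter} proves that the center is unique and continuous in the order, and settles the conjecture in \cite{vEH}. Following Augustin, he averages centers over a short interval of orders to derive sphere packing bounds \cite{NakSphere}. For memoryless sources, modified Jeffreys mixtures are asymptotically minimax for redundancy and regret \cite{XieBarron} and at intermediate orders \cite{YAV}. Bondaschi and Gastpar \cite{BG} interpolate between Bayes mixtures and the Shtarkov distribution, with one predictor per order. For a single known source, Arikan \cite{Arikan} bounds all guessing moments up to powers of $1+\ln n$, a factor that we will meet again. Simultaneous optimality has also been studied for all norms in scheduling \cite{Azar} and for all proper losses in forecasting \cite{FLMS}.

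\subsection{The Price of the Order}

For a family on a finite alphabet $\X$, write
\begin{equation*}
R_\alpha(Q)=\sup_\theta D_\alpha(P_\theta\|Q),\qquad R_\alpha=\min_Q R_\alpha(Q).
\end{equation*}

\begin{definition}
For $0\le a<b\le\infty$, the \emph{price} of the interval $[a,b]$ is
\begin{equation*}
\Pi[a,b]=\inf_Q\sup_{\alpha\in[a,b]}\big(R_\alpha(Q)-R_\alpha\big).
\end{equation*}
Its supremum over all families on $n$ letters is $\Pi_n[a,b]$.
\end{definition}

The uniform distribution has $R_\alpha(Q)\le\ln n$ at every order. The classical optimal codes give essentially no better guarantee on the excess.

\begin{example}
Consider the erasure channel with $n-1$ inputs that transmits its input with probability $\epsilon$. Then $R_1=\epsilon\ln(n-1)$ and $R_\infty=\ln(1+\epsilon(n-2))$. The Shtarkov distribution has redundancy $R_\infty$. For $\epsilon=1/\ln n$ this is about $\ln n-\ln\ln n$, although $R_1<1$. The center of order $1$ has regret $\ln(n-1)$, although $R_\infty<\ln2$ for $\epsilon=1/n$.
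\end{example}

We also consider a probability measure $\mu$ on the orders and the divergence
\begin{equation*}
D_\mu(P\|Q)=\int D_\alpha(P\|Q)\der\mu(\alpha).
\end{equation*}
Such mixtures arise axiomatically: every statistic of bounded random variables that is monotone, additive over independent sums and exact on constants is a mixture of normalized cumulant generating functions \cite{MPST}. We define $R_\mu(Q)$ and $R_\mu$ as above. The \emph{mixed price} $\Pimix[a,b]$ and its worst case $\Pimix_n[a,b]$ are obtained by taking the supremum over all $\mu$ on $[a,b]$.

\subsection{Special Ranges of Orders}

Table~\ref{tab:summary} gives the answer for every interval. A bound of $\ln\ln n+O(1)$ for single orders is easy to obtain, by mixing one center for each integer part of $R_\alpha$. We sharpen it to $\ln(1+\ln n)$, which is less than $20$ bits for files of a million bits, and show that $\ln\ln n$ is unavoidable on every interval that reaches below order $1$.

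Above order $1$ the easy bound is too large by a factor of two. There the order behaves like the parameter of a smooth one-dimensional model, and the price takes the form of Rissanen's expansion \cite{Rissanen}, including the constant $2\pi$. No regularity of the family is needed for this.

\begin{table*}[t]
\centering
\caption{Summary: the worst-case price on $n$ letters, for fixed $a<b$ and $n\to\infty$}
\label{tab:summary}
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{|l|l|l|}
\hline
Interval $[a,b]$ & Single orders: $\Pi_n[a,b]$ (Theorems~\ref{thm:below}, \ref{thm:above}) & Mixtures: $\Pimix_n[a,b]$ (Theorems~\ref{thm:mix}, \ref{thm:zero})\\
\hline
$a=0$ & $\ln\ln n+o(1)$ & $\asymp\ln n$\\
$0<a<b<1$ & $\ln\ln n+O(1)$ & $\asymp(\ln n)^{1/3}$\\
$0<a<1\le b$ & $\ln\ln n+O(1)$ & $\asymp(\ln n\,\ln\ln n)^{1/3}$\\
$a=1$ & $\frac12\ln\big(\frac{\ln n}{2\pi}\ln\ln n\big)+o(1)$ & $\asymp(\ln n\,\ln\ln n)^{1/3}$\\
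$a>1$ & $\frac12\ln\big(\frac{\ln n}{2\pi}\ln\frac{1-1/b}{1-1/a}\big)+o(1)$ & $\asymp(\ln n)^{1/3}$\\
\hline
\end{tabular}
\end{table*}

\subsection{Outline}

Section~\ref{sec:def} expresses the price by a minimax identity and introduces the families used for lower bounds. Section~\ref{sec:all} proves a Kraft inequality for the orders and treats intervals that reach below $1$. Section~\ref{sec:above} treats the orders above $1$, with an application to memoryless channels. Section~\ref{sec:mix} is about mixtures of orders.

\section{Definitions and a Minimax Identity}\label{sec:def}

Throughout, $\X$ has $n\ge2$ letters and $N=\ln n$. The family is non-empty but otherwise arbitrary. In asymptotic statements the implied constants may depend on $a$ and $b$, but not on the family. Adding unused letters changes no price, so a lower bound may use fewer than $n$ letters.

For nonnegative functions on $\X$ we write $\lvert q\rvert=\sum_xq(x)$ and $\langle g,q\rangle=\sum_xg(x)q(x)$. The power mean is $\|f\|_{s,P}=(\E_Pf^s)^{1/s}$. It is extended by continuity to $s\in\{-\infty,0\}$ and to functions with zeros. We reserve the letter $s$ for the transformed order
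\begin{equation*}
s=s(\alpha)=1-1/\alpha\in[-\infty,1].
\end{equation*}

For $\alpha\in[0,\infty]$ and any $q\ge0$, not necessarily normalized, R\'enyi divergence is given by
\begin{equation}\label{eq:def}
\e^{-D_\alpha(P\|q)}=\|q/p\|_{1-\alpha,P}.
\end{equation}
The right-hand side is nonincreasing in $\alpha$ and at most $\lvert q\rvert$. As $1-\alpha\le1$, it is continuous, nondecreasing, concave and homogeneous of degree one in $q$. Hence $D_\mu(P\|q)$ is convex and nonincreasing in $q$, it is lower semi-continuous by Fatou's lemma, and $D_\mu(P\|cq)=D_\mu(P\|q)-\ln c$. In particular centers exist, and $0\le R_\mu\le N$. We identify an order with the point mass on it.

\subsection{The Minimax Identity}

\begin{definition}
A \emph{scheme} is a finite list of pairs $(g_i,\theta_i)$, where $\theta_i\in\Theta$, $g_i\colon\X\to[0,1]$ and $\sum_ig_i\le1$. The \emph{gain} of a function $g\ge0$ under $P$ is
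\begin{equation*}
G_\mu(g,P)=\inf_{q>0}\ \langle g,q\rangle\,\e^{D_\mu(P\|q)}.
\end{equation*}
\end{definition}

A scheme is a randomized estimator that guesses $\theta_i$ with probability $g_i(x)$. The same parameter may occur several times in the list.

\begin{theorem}[Minimax Identity]\label{thm:dual}
For any non-empty set $\mathcal M$ of probability measures on $[0,\infty]$ and any $\tau\colon\mathcal M\to[0,\infty)$,
\begin{multline}\label{eq:dual}
\inf_Q\sup_{\mu\in\mathcal M}\big(R_\mu(Q)-\tau(\mu)\big)\\
=\ln\sup_{\textnormal{schemes}}\sum_i\sup_{\mu\in\mathcal M}\e^{-\tau(\mu)}G_\mu(g_i,P_{\theta_i}).
\end{multline}
\end{theorem}

\begin{IEEEproof}
The sets $\mathcal K_{\theta,\mu}=\{q\ge0\mid D_\mu(P_\theta\|q)\le\tau(\mu)\}$ are non-empty, closed and convex, and they are preserved when $q$ is increased. By scaling, the left-hand side of \eqref{eq:dual} is $\ln Z$, where $Z$ is the infimum of $\lvert q\rvert$ over their intersection. Scaling also gives
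\begin{equation}\label{eq:support}
\inf_{q\in\mathcal K_{\theta,\mu}}\langle g,q\rangle=\e^{-\tau(\mu)}G_\mu(g,P_\theta).
\end{equation}
For $q$ in the intersection, the sum in \eqref{eq:dual} is therefore at most $\sum_i\langle g_i,q\rangle\le\lvert q\rvert$.

Conversely, let $0<z<Z$. By compactness, finitely many of the sets, say $\mathcal K_1,\ldots,\mathcal K_k$, have no common point with $\lvert q\rvert\le z$. For any $q_i\in\mathcal K_i$, the pointwise maximum $\max_iq_i$ lies in all of them. Hence
\begin{equation*}
\max_{g_i\ge0,\ \sum_ig_i\le1}\ \sum_i\langle g_i,q_i\rangle=\big\lvert\max_iq_i\big\rvert>z.
\end{equation*}
The sum is bilinear, both domains are convex and the domain of $(g_i)$ is compact. So Sion's theorem \cite[Theorem~35]{vEH} provides one choice of $(g_i)$ for which the sum is at least $z$ for all $(q_i)$. Now apply \eqref{eq:support}.
\end{IEEEproof}

The gain is a power mean for a single order, and nearly an average of power means in general:

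\begin{lemma}\label{lem:gain}
For $\alpha\in[0,\infty]$ we have $G_\alpha(g,P)=\|g\|_{s,P}$. If $g$ is positive and takes at most $J$ values, then for every $\mu$
\begin{equation}\label{eq:gainmix}
0\le\ln G_\mu(g,P)-\int\ln\|g\|_{s(\alpha),P}\der\mu(\alpha)\le\ln J.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Letters outside the support of $P$ can be ignored. With $f=q/p$ we have
\begin{equation*}
G_\alpha(g,P)=\inf_{f>0}\ \E_P[gf]\big/\|f\|_{1-\alpha,P}.
\end{equation*}
For $\alpha=0$ this is $\min g$ and for $\alpha=\infty$ it is $\E_Pg$, as required. Otherwise it is at least $\|g\|_{s,P}$ by the reverse H\"older inequality, or by the inequality of arithmetic and geometric means if $\alpha=1$. Equality is approached by $f=(g+\epsilon)^{-1/\alpha}$ as $\epsilon\downarrow0$.

It follows that $\ln\langle g,q\rangle+D_\alpha(P\|q)\ge\ln\|g\|_{s,P}$ for all $q>0$. Integrating over $\mu$ gives the first inequality in \eqref{eq:gainmix}. For the second, let $g$ take the value $\gamma_k$ with probability $w_k$, and put $q=p/(\gamma_kw_k)$ where $g=\gamma_k$. Then $\langle g,q\rangle\le J$, and for $\alpha\notin\{0,1,\infty\}$
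\begin{align*}
D_\alpha(P\|q)&=\frac1{\alpha-1}\ln\sum_k(w_k\gamma_k^s)^\alpha\\
&\le\frac\alpha{\alpha-1}\ln\sum_kw_k\gamma_k^s=\ln\|g\|_{s,P}.
\end{align*}
Here $x^\alpha$ is superadditive for $\alpha>1$ and subadditive for $\alpha<1$. The other three orders follow by continuity.
\end{IEEEproof}

Taking first a single order with $\tau=0$, and then $\tau(\alpha)=R_\alpha$, we obtain
\begin{align}
\e^{R_\alpha}&=\sup_{\text{schemes}}\sum_i\|g_i\|_{s,P_{\theta_i}},\label{eq:single}\\
\e^{\Pi[a,b]}&=\sup_{\text{schemes}}\sum_i\sup_{\alpha\in[a,b]}\e^{-R_\alpha}\|g_i\|_{s,P_{\theta_i}}.\label{eq:price}
\end{align}
Identity \eqref{eq:single} is a form of Arimoto's variational formula \cite{Arimoto}, which also underlies maximal $\alpha$-leakage \cite{Liao}. By \eqref{eq:price}, the price measures the advantage of letting each guess choose its own order.

\subsection{Erasure Families and Unions}

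Let $m_1,\ldots,m_J$ be positive integers and let $w$ be a probability vector with $J$ positive entries. The \emph{erasure family} with these sizes and weights has letters $(k,x)$ with $1\le x\le m_k$. Its parameters are the vectors $\theta=(\theta_1,\ldots,\theta_J)$ with $1\le\theta_k\le m_k$, and $P_\theta(k,\theta_k)=w_k$. We call $\phi=\ln\|m\|_{s,w}$ its \emph{profile}.

\begin{lemma}\label{lem:erasure}
For an erasure family, $R_\alpha$ equals the profile, and $\int\phi\der\mu\le R_\mu\le\int\phi\der\mu+\ln J$.
\end{lemma}

\begin{IEEEproof}
By convexity and symmetry we may restrict to $Q(k,x)=q_k$ with $\langle m,q\rangle=1$. Then $D_\mu(P_\theta\|Q)=D_\mu(w\|q)$, so $\e^{R_\mu}=G_\mu(m,w)$ and Lemma~\ref{lem:gain} applies.
\end{IEEEproof}

\begin{lemma}\label{lem:union}
Take the union of finitely many families on disjoint alphabets $\X_j$, with minimax values $R^{(j)}_\mu$. If $R_{\mu_j}(Q)\le R_{\mu_j}+c$ for all $j$, then
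\begin{equation}\label{eq:union}
\e^c\ge\sum_j\frac{\exp R^{(j)}_{\mu_j}}{\sum_i\exp R^{(i)}_{\mu_j}}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
We have $R_\mu(Q)\ge\max_j\{R_\mu^{(j)}-\ln Q(\X_j)\}$, with equality if $Q$ is proportional to a center on each $\X_j$. Hence $\e^{R_\mu}=\sum_i\exp R^{(i)}_\mu$, and $\e^cQ(\X_j)$ is at least the $j$-th term of \eqref{eq:union}.
\end{IEEEproof}

\section{All Orders}\label{sec:all}

\subsection{A Kraft Inequality}

One may be willing to pay more at orders where $R_\alpha$ is already large. The possible trade-offs can be described exactly.

\begin{theorem}[Kraft Inequality]\label{thm:kraft}
Let $\ell\colon[0,\infty)\to[0,\infty]$ be nondecreasing. If
\begin{equation}\label{eq:kraft}
\e^{-\ell(0)}+\int_0^\infty\e^{-\ell(r)}\der r\le1,
\end{equation}
then for every family and every $a\ge0$ there is a $Q$ with
\begin{equation}\label{eq:kraftgoal}
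R_\alpha(Q)\le R_\alpha+\ell(R_\alpha-R_a)\qquad\text{for all $\alpha\ge a$.}
\end{equation}
Conversely, if for $a=0$ every family on every finite alphabet admits such a $Q$, then \eqref{eq:kraft} holds.
\end{theorem}

The direct part mixes over levels, a device that also leads to an integral condition in the work of Dawid et al.\ on test martingales \cite{Dawid}. The converse requires a family whose letters become relevant one at a time.

\begin{lemma}\label{lem:stair}
Let $1\le m<n$ and $x>1$. On $\{1,\ldots,n\}$, let $P_i$ be the point mass on $i$ for $i\le m$. For $i>m$, let
\begin{equation*}
P_i(1)=\delta_i=\exp(-x^{2(n-i)+2}),\qquad P_i(i)=1-\delta_i.
\end{equation*}
Then $\e^{-R_0(Q)}=\min_{i\le m}Q(i)$. For $j>m$ and $\alpha_j=x^{-2(n-j)-1}$,
\begin{equation*}
\e^{-R_{\alpha_j}(Q)}\to\min_{i\le j}Q(i)\qquad\text{as $x\to\infty$,}
\end{equation*}
uniformly in $Q$. In particular $R_0=\ln m$ and $R_{\alpha_j}\to\ln j$.
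\end{lemma}

\begin{IEEEproof}
For $i\le m$, the quantity $\e^{-D_\alpha(P_i\|Q)}$ is $Q(i)$ at every order. For $i>m$ and $\alpha=0$ it is $Q(i)+Q(1)$. For $i>m$ and $\alpha=\alpha_j$ it is
\begin{equation*}
\big((1-\delta_i)^{\alpha}Q(i)^{1-\alpha}+\delta_i^{\alpha}Q(1)^{1-\alpha}\big)^{1/(1-\alpha)}.
\end{equation*}
Since $\alpha_j\to0$ and $\delta_i^{\alpha_j}=\exp(-x^{2(j-i)+1})$, this tends uniformly to $Q(i)$ if $i\le j$, and to $Q(i)+Q(1)$ if $i>j$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:kraft}]
The function $\omega(v)=\e^{-\ell(\ln v)}/v$ is nonincreasing on $[1,\infty)$, and \eqref{eq:kraft} says that $\omega(1)+\int_1^\infty\omega\le1$.

By compactness it suffices to achieve \eqref{eq:kraftgoal} for finitely many orders $a\le\alpha_1<\cdots<\alpha_k$. Let $Q_j$ be a center of order $\alpha_j$. Put $v_j=\exp(R_{\alpha_j}-R_a)$ and $\omega_j=\omega(v_j)$, with $v_0=0$ and $\omega_{k+1}=0$. Then
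\begin{equation*}
q=\sum_{j=1}^k(\omega_j-\omega_{j+1})v_jQ_j
\end{equation*}
has total mass $\sum_j\omega_j(v_j-v_{j-1})\le\omega(1)+\int_1^\infty\omega\le1$. The right-hand side of \eqref{eq:def} is superadditive in $q$ and nonincreasing in the order. So for all $\theta$ and $i$
\begin{equation*}
\e^{-D_{\alpha_i}(P_\theta\|q)}\ge\sum_{j\ge i}(\omega_j-\omega_{j+1})v_j\e^{-R_{\alpha_j}}=\e^{-R_a}\omega_i.
\end{equation*}
This is \eqref{eq:kraftgoal} for $q$, and hence for any distribution $Q\ge q$.

For the converse, use the family of Lemma~\ref{lem:stair}. The order $0$ forces $Q(i)\ge\omega(1)/m$ for $i\le m$. For large $x$ we have $R_{\alpha_j}\le\ln(j+1)$, so the order $\alpha_j$ forces $Q(j)\ge\frac1m\omega(\frac{j+1}m)-o(1)$. Letting $x\to\infty$ gives
\begin{equation*}
\omega(1)+\frac1m\sum_{j=m+1}^n\omega\Big(\frac{j+1}m\Big)\le1.
\end{equation*}
Now let $n\to\infty$, and then $m\to\infty$.
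\end{IEEEproof}

\begin{corollary}\label{cor:spread}
Every family satisfies
\begin{equation*}
\Pi[a,b]\le\ln(1+R_b-R_a).
\end{equation*}
There is also a $Q$ with $R_\alpha(Q)\le R_\alpha+2\ln(1+R_\alpha)+\ln2$ for all $\alpha\in[0,\infty]$.
\end{corollary}

\begin{IEEEproof}
For the first claim, let $\ell$ equal $\ln(1+R_b-R_a)$ on $[0,R_b-R_a]$ and $\infty$ elsewhere. For the second, take $a=0$ and $\ell(r)=2\ln(1+r)+\ln2$.
\end{IEEEproof}

\subsection{Orders Below One}

\begin{theorem}[$a<1$]\label{thm:below}
For every $n$ and every $b>0$,
\begin{equation*}
\ln\Big(1+\frac12+\cdots+\frac1n\Big)\le\Pi_n[0,b]\le\ln(1+\ln n).
\end{equation*}
If $0<a<1$, then $\Pi_n[a,b]=\ln\ln n+O(1)$.
\end{theorem}

\begin{IEEEproof}
Both upper bounds follow from Corollary~\ref{cor:spread}. In Lemma~\ref{lem:stair} with $m=1$, the orders $\alpha_j$ lie in $[0,b]$ for large $x$. An excess of at most $c$ then forces $Q(j)\ge\e^{-c}/j-o(1)$ for all $j$. Summing over $j$ gives the first lower bound.

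For the second, write $\rho=-s$ and fix $0<\rho_0<\rho_1$ such that all $\rho\in[\rho_0,\rho_1]$ correspond to orders in $[a,b]$. Let $k=\lfloor\log_2n\rfloor-2$. For each integer $j$ with
\begin{equation*}
0\le j\le k\,\frac{\rho_1-\rho_0}{\rho_1+\rho_0},
\end{equation*}
take the erasure family with sizes $(2^{k-j},1)$ and weights $(1-\delta_j,\delta_j)$, where $\delta_j=2^{-\rho_0(k+j)}$. Their union has at most $2^{k+2}\le n$ letters, and the profiles satisfy
\begin{equation*}
\e^{\phi_j}=\big((1-\delta_j)2^{-\rho(k-j)}+\delta_j\big)^{-1/\rho}\le\min\{2^{k-j},\delta_j^{-1/\rho}\}.
\end{equation*}
Assign to family $j$ the order with $\rho=\rho_0(k+j)/(k-j)$, which lies in $[\rho_0,\rho_1]$. At this order $\e^{\phi_j}\ge2^{-1/\rho_0}2^{k-j}$. For $i\ge j$ we have $\e^{\phi_i}\le2^{k-j}2^{-(i-j)}$, and for $i<j$ we have $\e^{\phi_i}\le2^{k-j}2^{-(j-i)\rho_0/\rho_1}$. So every term in \eqref{eq:union} exceeds a positive constant, and the number of terms is of order $\ln n$.
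\end{IEEEproof}

\section{Orders Above One}\label{sec:above}

\begin{theorem}[$a\ge1$]\label{thm:above}
For $1<a<b\le\infty$,
\begin{equation*}
\Pi_n[a,b]=\frac12\ln\Big(\frac{\ln n}{2\pi}\,\ln\frac{1-1/b}{1-1/a}\Big)+o(1),
\end{equation*}
and for $1<b\le\infty$,
\begin{equation*}
\Pi_n[1,b]=\frac12\ln\Big(\frac{\ln n}{2\pi}\,\ln\ln n\Big)+o(1).
\end{equation*}
\end{theorem}

The right coordinate here is the conjugate exponent $t=1/s=\alpha/(\alpha-1)$. Guided by \eqref{eq:single}, we define for all $t>0$
\begin{equation*}
r(t)=\ln\sup_{\text{schemes}}\sum_i\|g_i\|_{1/t,P_{\theta_i}}.
\end{equation*}
Then $r(t)=R_\alpha$ for $t\ge1$. The values $t<1$ correspond to no order, but they carry the information about the alphabet size.

Unless $g$ vanishes $P$-a.s., the function $\ln\|g\|_{1/t,P}=t\ln\E_Pg^{1/t}$ is smooth and nonincreasing in $t$, and it is convex by H\"older's inequality. Sums and suprema preserve log-convexity, so $r$ is convex and nonincreasing. The scheme with $g_1=1$ shows that $r\ge0$. Every scheme has $\sum_i\max_xg_i(x)\le n$, so $r\le N$. Consequently every supporting line $c-yt$ of $r$ has $y\ge0$ and \emph{intercept} $c\in[0,N]$.

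\begin{remark}
If $r$ were the log-partition function of an approximately Gaussian exponential family, Rissanen's formula would suggest the price $\ln\int\sqrt{r''/2\pi}\der t$. The bound on intercepts means that $\int t\,r''\der t\le N$, and the Cauchy--Schwarz inequality then gives the value in Theorem~\ref{thm:above}. This is only motivation. The work lies in showing that irregular families cost no more.
\end{remark}

\subsection{The Upper Bound}

\begin{lemma}\label{lem:gauss}
For every $\epsilon>0$ there is a constant $C$ with the following property. Let $1\le u<v<\infty$ and $\Lambda=\ln(v/u)$. Suppose that the supporting lines of $r$ at points of $(u,v)$ have their intercepts in an interval of length $V$, where $V\ge C\Lambda$. Then the price $\Pi$ of the orders with $t\in[u,v]$ satisfies
\begin{equation*}
\e^\Pi\le(1+\epsilon)\sqrt{V\Lambda/2\pi}+C.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
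Fix a scheme and discard its zero terms. Put $\phi_i(t)=\ln\|g_i\|_{1/t,P_{\theta_i}}$, so that
\begin{equation}\label{eq:race}
\sum_i\e^{\phi_i(t)-r(t)}\le1\qquad\text{for all $t$.}
\end{equation}
Let $\sigma_i$ be the maximum of the $i$-th term over $[u,v]$, attained at $t_i$. By \eqref{eq:price} we have to bound $\sum_i\sigma_i$. The indices with $t_i\in\{u,v\}$ contribute at most $2$, by \eqref{eq:race}. We keep only the others, and write $Z$ for the sum of their $\sigma_i$.

For $t\in[u,v]$, maximality and convexity give
\begin{equation*}
r(t)-r(t_i)\ge\phi_i(t)-\phi_i(t_i)\ge\phi_i'(t_i)(t-t_i).
\end{equation*}
So the line $\lambda_i(t)=c_i-y_it$ through $(t_i,r(t_i))$ with slope $\phi_i'(t_i)$ supports $r$, and $\phi_i\ge\ln\sigma_i+\lambda_i$. Let $B_{ij}=r(t_j)-\lambda_i(t_j)\ge0$. Then \eqref{eq:race} at $t_j$ implies $\sum_i\sigma_i\e^{-B_{ij}}\le1$. We multiply by $\sigma_j$, sum over $j$, and replace the arithmetic mean of the terms $(i,j)$ and $(j,i)$ by their geometric mean:
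\begin{equation}\label{eq:energy}
Z\ge\sum_{i,j}\sigma_i\sigma_j\,\e^{-(B_{ij}+B_{ji})/2}.
\end{equation}

Next we compare the kernel in \eqref{eq:energy} with a Gaussian kernel. Let $\gamma=\sqrt{V/\Lambda}$ and
\begin{equation*}
z_i=\tfrac12(\gamma\ln t_i-c_i/\gamma).
\end{equation*}
These points lie in an interval of length $L=\sqrt{V\Lambda}$. Suppose that $t_i<t_j$ and put $d=\ln(t_j/t_i)$. From $B_{ji}\ge0$ we get $c_i-c_j\ge(y_i-y_j)t_i\ge0$, and therefore
\begin{equation*}
B_{ij}+B_{ji}=(y_i-y_j)(t_j-t_i)\le\e^d\,d\,(c_i-c_j).
\end{equation*}
The difference $z_j-z_i=\frac12(\gamma d+(c_i-c_j)/\gamma)$ is at least $\sqrt{d(c_i-c_j)}$ and at least $\gamma d/2$. Hence
\begin{equation}\label{eq:kernel}
B_{ij}+B_{ji}\le\e^{2\lvert z_i-z_j\rvert/\gamma}(z_i-z_j)^2.
\end{equation}
This also holds if $t_i=t_j$, when the left-hand side is zero.

For $\beta>1$ and $W>0$, let
\begin{equation*}
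\psi(x)=(2\beta/\pi)^{1/4}\e^{-\beta x^2}\ind_{\{\lvert x\rvert\le W/2\}}.
\end{equation*}
Since $(\int\psi)^2\to\sqrt{2\pi/\beta}$ as $W\to\infty$, we can fix $\beta$ and $W$, depending only on $\epsilon$, such that $(\int\psi)^2\ge\sqrt{2\pi}/(1+\epsilon)$. Take $C\ge(2W/\ln\beta)^2$, so that $\e^{2W/\gamma}\le\beta$.

The integral $\int\psi(x-z_i)\psi(x-z_j)\der x$ is at most $\e^{-\beta(z_i-z_j)^2/2}$, and it vanishes if $\lvert z_i-z_j\rvert>W$. By \eqref{eq:kernel} it therefore never exceeds the kernel in \eqref{eq:energy}. Thus, by the Cauchy--Schwarz inequality,
\begin{equation*}
Z\ge\int\Big(\sum_i\sigma_i\psi(x-z_i)\Big)^2\der x\ge\frac{Z^2(\int\psi)^2}{L+W}.
\end{equation*}
So $Z\le(1+\epsilon)(L+W)/\sqrt{2\pi}$, and it remains to enlarge $C$.
\end{IEEEproof}

The order $1$ corresponds to $t=\infty$. The next lemma shows that $r$ is nearly flat beyond $t\approx N$.

\begin{lemma}\label{lem:flat}
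For $t>1$,
\begin{equation*}
R_1\le r(t)\le R_1+2+\frac{N^2}{2(t-1)}.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
The first inequality is monotonicity in the order. For the second, let $Q$ be the average of a center of order $1$ and the uniform distribution. Let $Y=\max\{\ln(p_\theta/q),0\}$, which lies in $[0,2N]$. Since $\max\{\ln x,0\}\le x/\e$, we have under $P_\theta$
\begin{equation*}
\E Y\le D_1(P_\theta\|Q)+1/\e\le R_1+2.
\end{equation*}
Hoeffding's lemma gives
\begin{equation*}
D_\alpha(P_\theta\|Q)\le\frac{\ln\E\e^{(\alpha-1)Y}}{\alpha-1}\le\E Y+\frac{(\alpha-1)N^2}2,
\end{equation*}
and $\alpha-1=1/(t-1)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bounds in Theorem~\ref{thm:above}]
Let $u=1/s(b)$. If $a>1$, apply Lemma~\ref{lem:gauss} with $v=1/s(a)$ and $V=N$, and let $\epsilon\downarrow0$.

Suppose that $a=1$, and put $T=N\ln N$. We split the range of $t$ into three intervals. By \eqref{eq:price}, $\e^\Pi$ is at most the sum of its values on the three parts.

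On $[u,T]$, Lemma~\ref{lem:gauss} with $V=N$ gives the bound $(1+o(1))\sqrt{N\ln N/2\pi}$.

On $[T,N^2]$, a supporting line $\lambda$ at $t$ has intercept $2\lambda(t/2)-\lambda(t)$, which lies between $R_1$ and $2r(T/2)-R_1$. By Lemma~\ref{lem:flat} we may take $V=3N/\ln N$ for large $N$. As $\Lambda\le\ln N$, Lemma~\ref{lem:gauss} gives $O(\sqrt N)$.

On $[N^2,\infty]$, the minimax value varies by at most $3$ for large $N$, so Corollary~\ref{cor:spread} gives at most $4$.
\end{IEEEproof}

\subsection{The Lower Bound}

We realize the extremal $r$ through its tangent lines. Given $0<u<v$ and $0<\eta<1/2$, let $\Lambda=\ln(v/u)$, $\kappa=(1-2\eta)N/\Lambda$ and
\begin{equation}\label{eq:f}
f(t)=\eta N+\kappa\Big(\frac tv-1-\ln\frac tv\Big)\ge\eta N.
\end{equation}
The tangent at a point $t_j\in[u,v)$ is $\lambda_j(t)=c_j-y_jt$, where $y_j=\kappa(1/t_j-1/v)>0$ and
\begin{equation*}
c_j=\eta N+\kappa\ln(v/t_j)\in[\eta N,(1-\eta)N].
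\end{equation*}
It satisfies
\begin{equation}\label{eq:gap}
f(t)-\lambda_j(t)=\kappa(\e^x-1-x),\qquad x=\ln(t/t_j).
\end{equation}

\begin{IEEEproof}[Proof of the lower bounds in Theorem~\ref{thm:above}]
Fix $\eta$ and let $u=1/s(b)$. Take $v=1/s(a)$ if $a>1$, and $v=N/\ln^2N$ if $a=1$. In the latter case $\Lambda\sim\ln N$. Let $J=\lceil N\rceil$, $h=\Lambda/J$ and $t_j=u\e^{jh}$ for $0\le j<J$.

Family $j$ is the erasure family with sizes $(\lceil\e^{c_j}\rceil,1)$ and weights $(\e^{-y_j},1-\e^{-y_j})$. The union has at most $J(\e^{(1-\eta)N}+2)$ letters, which is less than $n$ for large $n$. The profiles satisfy
\begin{equation*}
\e^{\lambda_j(t)}\le\e^{\phi_j(t)}\le(1+\e^{-\eta N})\big(\e^{\lambda_j(t)/t}+1\big)^t.
\end{equation*}
For $\lambda\ge\eta N/2$ and $t\le v$ we have
\begin{equation*}
(\e^{\lambda/t}+1)^t\le\e^\lambda\exp\big(v\e^{-\eta N/(2v)}\big)=(1+o(1))\e^\lambda.
\end{equation*}
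Hence $\e^{\phi_j(t)}\le(1+o(1))(\e^{\lambda_j(t)}+\e^{\eta N/2})$, uniformly in $j$ and $t\in[u,v]$.

The function $\exp(-\kappa(\e^x-1-x))$ is unimodal with maximum $1$. Its integral is $\e^\kappa\kappa^{-\kappa}\Gamma(\kappa)\sim\sqrt{2\pi/\kappa}$, because $\kappa\to\infty$. Moreover $h\sqrt\kappa\to0$ and $J\e^{-\eta N/2}\to0$. So by \eqref{eq:f} and \eqref{eq:gap},
\begin{equation*}
\sum_j\e^{\phi_j(t)-f(t)}\le(1+o(1))\frac1h\sqrt{\frac{2\pi}\kappa}.
\end{equation*}
Assign to family $j$ the order with $t=t_j$, at which $\phi_j\ge f$. Lemmas~\ref{lem:erasure} and~\ref{lem:union} give
\begin{align*}
\e^{\Pi_n[a,b]}&\ge(1-o(1))Jh\sqrt{\kappa/2\pi}\\
&=(1-o(1))\sqrt{(1-2\eta)N\Lambda/2\pi}.
\end{align*}
Finally let $\eta\downarrow0$.
\end{IEEEproof}

\subsection{Memoryless Channels}

The rate $\frac12\ln\ln n$ is not confined to specially constructed families. We use the following results of Nakibo\u{g}lu \cite[Section~IV]{NakCenter}, for positive orders. The center $Q_\alpha$ is unique and continuous in $\alpha$. The center of a product channel is the product of the centers. Finally, for all $Q$,
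\begin{equation}\label{eq:veh}
R_\alpha(Q)\ge R_\alpha+D_\alpha(Q_\alpha\|Q),
\end{equation}
as conjectured in \cite{vEH}.

\begin{theorem}\label{thm:product}
Fix a family and $1<a<b\le\infty$, and consider its $k$-fold product $\{P_{\theta_1}\times\cdots\times P_{\theta_k}\}$. If $Q_\alpha$ is constant on $[a,b]$, then the price of $[a,b]$ is $0$ for all $k$. Otherwise it is $\frac12\ln k+O(1)$, where the constant may depend on the family.
\end{theorem}

\begin{IEEEproof}
The first case is immediate, and the upper bound in the second is Theorem~\ref{thm:above} for $n^k$ letters.

If $Q_\alpha$ is not constant, then $Q_\alpha(x)$ sweeps out an interval for some letter $x$. Choose at least $c\sqrt k$ orders, for a constant $c>0$, at which these probabilities are $2/\sqrt k$ or more apart. Let $A_\alpha$ be the event that the number of occurrences of $x$ differs from $kQ_\alpha(x)$ by less than $\sqrt k$. These events are disjoint, and $Q_\alpha^k(A_\alpha)\ge3/4$ by Chebyshev's inequality. Any $Q$ has $Q(A_\alpha)\le1/(c\sqrt k)$ for one of the chosen orders. By \eqref{eq:veh}, monotonicity and data processing, its excess at that order is at least
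\begin{equation*}
D_a(Q_\alpha^k\|Q)\ge\frac a{a-1}\ln\frac34+\ln(c\sqrt k).
\end{equation*}
\end{IEEEproof}

In particular, the second case applies to the three-letter example from the introduction.

\section{Mixtures of Orders}\label{sec:mix}

The mixtures form an infinite-dimensional set, and $R_\mu$ can be much smaller than $\int R_\alpha\der\mu$. Even so, one distribution serves for all of them at a cost far below $\ln n$.

\begin{theorem}[$a>0$]\label{thm:mix}
For $0<a<b\le\infty$,
\begin{equation*}
\Pimix_n[a,b]\asymp
\begin{cases}
(\ln n)^{1/3}&\text{if $1\notin[a,b]$,}\\
(\ln n\,\ln\ln n)^{1/3}&\text{if $1\in[a,b]$.}
\end{cases}
\end{equation*}
\end{theorem}

\subsection{The Upper Bound}

We balance metric entropy against accuracy, in the manner of Yang and Barron \cite{YangBarron}. The objects to be covered are the power means in a scheme, rather than the family or the mixing measures.

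We use Bronshtein's theorem \cite{Bronshtein}: there is a constant $C_0$ such that, for every $\epsilon>0$, the convex $1$-Lipschitz functions from $[0,1]$ to $[-1,1]$ can be divided into at most $\exp(C_0/\sqrt\epsilon)$ classes of diameter at most $\epsilon$ in the supremum norm.

\begin{lemma}\label{lem:entropy}
Let $M,J\ge1$ be integers and $u,\delta>0$. The convex nonincreasing functions $F\colon(0,\infty)\to[0,M]$ can be divided into at most
\begin{equation*}
(M+1)^{J+2}\exp\Big(C_0\sqrt{2J(2M+J)/\delta}\Big)
\end{equation*}
classes, within each of which any two functions differ by at most $\delta$ on $[u,2^Ju]$.
\end{lemma}

\begin{IEEEproof}
First classify by the integers $k_j=\lfloor F(2^ju)\rfloor$ for $-1\le j\le J$. For $0\le j<J$, let $V_j=k_{j-1}-k_{j+1}+1$, so that $\sum_jV_j\le2M+J$. By convexity, the slope of $F$ on $[2^ju,2^{j+1}u]$ is at most $2V_j/(2^ju)$ in absolute value. So Bronshtein's theorem applies to
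\begin{equation*}
x\mapsto\frac{F(2^ju(1+x))-k_{j+1}}{2V_j}
\end{equation*}
with $\epsilon=\delta/(2V_j)$. This subdivides each class into at most $\exp(C_0\sum_j\sqrt{2V_j/\delta})$ parts, and the Cauchy--Schwarz inequality completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bounds in Theorem~\ref{thm:mix}]
Fix a scheme in which no $g_i$ is identically zero. Let $M=\lceil N\rceil$ and $\gamma_i=\max_xg_i(x)$, so that $\sum_i\gamma_i\le n$. Round $g_i$ upwards to $\tilde g_i=\gamma_i\e^{-Y_i}$, with $Y_i(x)\in\{0,\ldots,M\}$ as large as possible. Then $g_i\le\tilde g_i\le\e g_i+\gamma_i/n$, so the functions $\tilde g_i/4$ again form a scheme.

Define
\begin{equation*}
F_i(s)=-\ln\|\e^{-Y_i}\|_{s,P_{\theta_i}}\in[0,M].
\end{equation*}
Lemma~\ref{lem:gain}, together with Theorem~\ref{thm:dual} for a single $\mu$, gives
\begin{align*}
G_\mu(g_i,P_{\theta_i})&\le(M+1)\gamma_i\,\e^{-\int F_i\der\mu},\\
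4\e^{R_\mu}&\ge\sum_j\gamma_j\,\e^{-\int F_j\der\mu}.
\end{align*}
Suppose that the indices are divided into at most $\e^H$ classes, within which $\lvert F_i-F_j\rvert\le\delta$ on $[s(a),s(b)]$. Then for all $\mu$ on $[a,b]$
\begin{equation*}
\e^{-R_\mu}G_\mu(g_i,P_{\theta_i})\le4(M+1)\e^\delta\frac{\gamma_i}{\sum_j\gamma_j},
\end{equation*}
where $j$ runs over the class of $i$. If the same $H$ and $\delta$ work for every scheme, then Theorem~\ref{thm:dual} yields
\begin{equation}\label{eq:balance}
\Pimix[a,b]\le H+\delta+\ln(4M+4).
\end{equation}

It remains to count classes. Both $F_i(-1/t)$ and $M-F_i(1/t)$ are convex nonincreasing functions of $t>0$. For $\lvert s\rvert\le M^{-2}$, Hoeffding's lemma and Jensen's inequality give $\lvert F_i(s)-F_i(0)\rvert\le1/8$. So for $\delta\ge2$ this range is handled by recording $\lfloor F_i(0)\rfloor$.

Since $a>0$, the rest of $[s(a),s(b)]$ is covered by at most two intervals of the form $t=1/\lvert s\rvert\in[u,2^Ju]$. Here $J=O(\ln N)$ if $1\in[a,b]$, and $J=O(1)$ otherwise. By Lemma~\ref{lem:entropy},
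\begin{equation*}
H=O\big(J\ln N+\sqrt{JN/\delta}\big).
\end{equation*}
Now take $\delta=(JN)^{1/3}$ in \eqref{eq:balance}.
\end{IEEEproof}

\subsection{The Lower Bound}

\begin{IEEEproof}[Proof of the lower bounds in Theorem~\ref{thm:mix}]
Choose a sign and an interval $[u,v]$ such that $s=\pm1/t$ corresponds to an order in $[a,b]$ for all $t\in[u,v]$. We keep $u$ fixed. We keep $v$ fixed if $1\notin[a,b]$, and take $v=N^{1/4}$ otherwise. With $\Lambda=\ln(v/u)$, it suffices to prove a lower bound of order $(N\Lambda)^{1/3}$.

Use \eqref{eq:f} with $\eta=1/4$. Let $K=2\lceil(N\Lambda)^{1/3}\rceil$ and $h=\Lambda/(2K)$, and take tangents $\lambda_k$ at $t_k=u\e^{(k-1)h}$ for $1\le k\le2K$. Put
\begin{equation*}
\delta=\kappa(\e^{-h}-1+h)\asymp(N\Lambda)^{1/3}.
\end{equation*}
For a set $A$ of odd indices, let $A'$ consist of $A$ and all even indices, and let $\Phi_A=\max_{k\in A'}\lambda_k$. By \eqref{eq:gap}, for every odd $k$,
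\begin{equation}\label{eq:bumps}
\Phi_A(t_k)=f(t_k)-\delta\,\ind_{\{k\notin A\}}.
\end{equation}
These values are positive for large $N$.

Give weight $w_k=\e^{-y_k}/(4K)$ to each $k\in A'$. Give the remaining weight $w_0\ge1/2$ to an extra index $0$, with $c_0=0$. At the points in \eqref{eq:bumps},
\begin{equation*}
\ln\|\e^c\|_{1/t,w}=t\ln\Big(w_0+\frac1{4K}\sum_{k\in A'}\e^{\lambda_k(t)/t}\Big)
\end{equation*}
differs from $\Phi_A(t)$ by at most $v\ln(4K)$, which is $o(\delta)$.

Family $A$ is the erasure family with these weights. Its sizes are $\lceil\e^{c_k}\rceil$ for the plus sign and $\lceil\e^{3N/4-c_k}\rceil$ for the minus sign. Rounding changes a profile by at most $\ln2$. So at the points in \eqref{eq:bumps}, the profile is $\Phi_A+o(\delta)$ in the first case and $3N/4-\Phi_A+o(\delta)$ in the second.

A greedy choice gives a collection $\mathcal A$ of sets of $K/2$ odd indices such that $\lvert A\setminus B\rvert\ge K/16$ for distinct $A,B\in\mathcal A$, and $\ln\lvert\mathcal A\rvert\asymp K$. Indeed, there are at least $2^K/(K+1)$ candidates, and each choice excludes at most $2^{0.55K}$ of them. The union of the corresponding families has at most $2^K(2K+1)\lceil\e^{3N/4}\rceil$ letters, which is less than $n$ for large $n$.

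Let $\mu_A$ be uniform on the orders belonging to $t_k$, where $k$ ranges over $A$ for the plus sign, and over the odd indices outside $A$ for the minus sign. By \eqref{eq:bumps} and Lemma~\ref{lem:erasure}, for $B\ne A$ and large $N$,
\begin{equation*}
R^{(A)}_{\mu_A}-R^{(B)}_{\mu_A}\ge\delta/8-o(\delta)\ge\delta/9.
\end{equation*}
Lemma~\ref{lem:union} now gives
\begin{equation*}
\e^{\Pimix_n[a,b]}\ge\frac{\lvert\mathcal A\rvert}{1+\lvert\mathcal A\rvert\e^{-\delta/9}}\ge\frac12\min\{\lvert\mathcal A\rvert,\e^{\delta/9}\}.
\end{equation*}
Both $\ln\lvert\mathcal A\rvert$ and $\delta$ are of order $(N\Lambda)^{1/3}$.
\end{IEEEproof}

\subsection{A Counterexample Near Order Zero}

The condition $a>0$ in Theorem~\ref{thm:mix} cannot be dropped, even if only mixtures of two orders are allowed.

\begin{theorem}[$a=0$]\label{thm:zero}
For every $b>0$,
\begin{equation*}
\tfrac15\ln n-O(1)\le\Pimix_n[0,b]\le\ln n.
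\end{equation*}
\end{theorem}

\begin{IEEEproof}
The uniform distribution gives the upper bound. For the lower bound, let $J=\lfloor(n/3)^{1/5}\rfloor$. For $1\le j\le2J$ and large $x$, put $\delta_j=\exp(-x^{2(2J-j)+2})$, and let $\alpha_j$ be the order with $s=-x^{2(2J-j)+1}$.

For $1\le i\le J$, family $i$ is the erasure family with sizes $(1,J^2,J^4)$, whose first two weights are $\delta_i$ and $\delta_{2J+1-i}$. The union has at most $3J^5\le n$ letters. With three sizes, $\|m\|_{s,w}$ is within a factor $3^{1/\lvert s\rvert}$ of $\min_kw_k^{1/s}m_k$ when $s<0$. At the order $\alpha_j$ we have $\delta_i^{1/s}=\exp(x^{2(j-i)+1})$. Hence, as $x\to\infty$, the orders tend to $0$ and
\begin{equation*}
\phi_i(\alpha_j)\to2\ln J\,\big(\ind_{\{j\ge i\}}+\ind_{\{j\ge2J+1-i\}}\big).
\end{equation*}
For $j\le J$, let $\mu_j$ be uniform on $\{\alpha_j,\alpha_{2J+1-j}\}$. Then $\int\phi_i\der\mu_j$ tends to $3\ln J$ if $i=j$, and to $2\ln J$ otherwise. By Lemmas~\ref{lem:erasure} and~\ref{lem:union},
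\begin{equation*}
\e^{\Pimix_n[0,b]}\ge J\cdot\frac{J^3}{3(J^3+J\cdot J^2)}=\frac J6.
\end{equation*}
\end{IEEEproof}

\section{Summary}

A universal code does not need to know the order by which it will be judged. One distribution is minimax at all orders to within $\ln(1+\ln n)$, and Theorem~\ref{thm:kraft} describes exactly how the loss can be spread over the orders. The worst-case price is halved when the interval lies in $[1,\infty]$, where Theorem~\ref{thm:above} determines it up to a vanishing term. For mixtures of orders it is a cube root of $\ln n$, with an extra factor $(\ln\ln n)^{1/3}$ if the interval contains $1$, and it becomes linear in $\ln n$ if the interval contains $0$.

We have not determined the bounded term in Theorem~\ref{thm:below} for $0<a<1$, nor the constant factors for mixtures.

\end{document}
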